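# Observational Learning in Random Geometric Networks: Two Dimensions Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ agents chooses sequentially between two alternatives. An agent imitates her earlier acquaintances if one alternative leads among them by a given margin. Otherwise she follows a private signal that is correct with probability $\alpha$. Lorenz, Marciniszyn, and Steger showed, for margin two, that almost everybody decides correctly on an Erdős–Rényi graph with edge probability $n^{-1}\ll p\ll1$. Their argument requires that the acquaintances of an agent rarely know each other.

We settle the same question for a standard model of clustered networks, the random geometric graph on the $d$-dimensional torus. For every fixed dimension, every fixed margin and every fixed $\alpha\in(1/2,1)$, the fraction of correct decisions tends to $1$ in probability if and only if $d\ge2$ and $n^{-1}\ll p\ll1$. The proof shows that, from dimension two on, no early decision can keep a lasting influence while the total influence stays bounded. It gives no rate of convergence.

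## 1 Introduction

Imitation can lock a population into a mistake. In the models of Banerjee [6] and of Bikhchandani, Hirshleifer, and Welch [9], everybody sees all earlier decisions, and a few misleading signals at the start determine the outcome. Lorenz, Marciniszyn, and Steger [18] asked why crowds are nevertheless often right. Their answer was that people see only a small part of the population. On a sparse Erdős–Rényi graph of diverging degree, many acquaintances of a late agent decided before they had seen anybody. These independent decisions create a reliable majority, which imitation then amplifies.

Social networks, however, are clustered: two acquaintances of the same person often know each other. Clustering removes the basis of this explanation. If acquaintance means proximity, then every neighborhood is covered by a bounded number of cliques. However large it is, it contains only a bounded number of agents who decide without seeing anybody. Locally the network resembles the complete graph, and false cascades start all over it.

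We prove that the population learns nonetheless, provided that the underlying space has dimension at least two. This holds for arbitrarily weak signals of fixed accuracy, and in the whole range of densities found in [18]. In dimension one it fails at every density.

### 1.1 Model of Sequential Observational Learning in Geometric Networks

Agents $v_1,\dots,v_n$ are placed independently and uniformly on the torus $\mathbb R^d/\mathbb Z^d$. Two agents are acquainted if their distance is less than $r=r(n)$. Let $p=p(n)$ be the probability that two given agents are acquainted. The agents decide once, in the order of their labels, so the order is independent of the positions.

We denote the superior alternative by $+1$ and the other one by $-1$. Each agent has a private signal in $\{+1,-1\}$. The signals are independent of each other and of the positions, and equal $+1$ with probability $\alpha$.

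**Definition 1 (Decision rule).** Fix an integer $b\ge1$. Let $h$ be the sum of the choices made so far by the acquaintances of an agent. She chooses $+1$ if $h\ge b$, chooses $-1$ if $h\le-b$, and follows her signal otherwise.

The rule treats the alternatives symmetrically. For $b=2$ it is the rule of [18]. For $b=1$ it is majority rule with ties broken by the signal.

### 1.2 Main Result

Write $x_n\ll y_n$ if $x_n/y_n\to0$. Let $\operatorname{cor}(n)$ be the number of agents who choose $+1$.

**Theorem 1.** *Fix $d\ge1$, $b\ge1$ and $1/2<\alpha<1$, and let all agents use the rule in Definition 1.*

*(i) If $d\ge2$ and $n^{-1}\ll p\ll1$, then $\operatorname{cor}(n)/n\to1$ in probability.*

*(ii) If $d=1$, or $p$ is bounded away from $0$, or $np$ is bounded, then $\limsup_n\mathbb E[\operatorname{cor}(n)]/n<1$.*

Part (ii) also applies along subsequences. Hence the conditions in (i) are necessary and sufficient.

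The following picture explains the role of the dimension, although our proof does not rely on it. Early cascades divide the torus into correct and false regions. An agent on the boundary of a convex false region sees more of its complement than of the region itself. The set of places where new agents would err therefore shrinks. In dimension one a boundary has no curvature, and a false region can persist.

If $\alpha$ is close to $1/2$, the false regions need not be small islands, so we cannot remove them one at a time. We prove instead that the outcome has a sharp threshold in $\alpha$. This requires two main steps. First, the randomness of the network could single out a few agents whose signals decide the outcome. To control this, we bound the influence of the network by that of the signals, and show that late fluctuations of the network hardly matter. Second, we must exclude that an early decision shifts a nearby boundary for good. This follows from a rigidity property of the limiting boundaries: they admit no one-sided displacement of finite volume.

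### 1.3 Related Results

Theorem 1 is the geometric counterpart of the main theorem of [18]. Wan, Xia, Li, and Moscibroda [25] studied the number of errors under majority rule on Erdős–Rényi graphs and on designed networks.

For Bayesian agents, Acemoglu, Dahleh, Lobel, and Ozdaglar [1] gave general conditions for learning in networks. With bounded signals and a random order, learning is known for unbalanced complete bipartite graphs [5], for networks in which agents connect many mutually distant social circles [4], and for networks augmented by suitable groups of auxiliary agents [14]. In all these examples some agents collect a large number of essentially independent decisions. Lu, Chong, Lu, and Gao [19] obtained learning on grids with a specially designed order, and showed that bounded average degree precludes learning in a random order. We know of no earlier proof of learning in a random order on geometric graphs of fixed dimension. Our theorem concerns the counting rule above and makes no claim about Bayesian agents.

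Curvature-driven coarsening of opinions on random geometric graphs was studied, for a different dynamics, by mean-field analysis and simulation [26]. For zero-temperature Glauber dynamics on $\mathbb Z^d$, the initial majority is known to win if its density is close to $1$ [12], or if the dimension is large in terms of the bias [21]. The case of an arbitrary bias is listed as open in [13]. Theorem 1 is a statement of that type for our process, but does not imply the lattice statement.

Several of our tools are borrowed. Sharp thresholds were applied to opinion aggregation by Mossel, Neeman, and Tamuz [22], and we use the influence inequalities of [10, 23]. Comparing influences through local modifications goes back to Aizenman and Grimmett [2]. Lemma 2 adapts the potential argument for fictitious play [20]. Lemma 9 is a stochastic form of the sliding method [8]. The route from a positive supersolution to stability and then to flatness, taken in Lemma 5, is familiar from elliptic equations [7]. Flatness of stable sets for nonlocal perimeters is studied in [11].

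### 1.4 Organization of the Paper

Sect. 2 proves Theorem 1(i). Sect. 2.1 reduces it to six lemmas, five of which are proved in Sect. 2.2. Sect. 3 contains concluding remarks. The rigidity lemma is proved in Appendix A, and Theorem 1(ii) in Appendix B.

## 2 Proof of Theorem 1(i)

Rescale space so that $r=1$. The torus $\mathbb T$ then has side $L\to\infty$, and we assume $L\ge20$. Normalize volume so that a unit ball has volume $1$; then $|\mathbb T|=1/p$. Let $B(x,R)$ be the open ball of radius $R$, put $B(x)=B(x,1)$, and define
$$Ku(x)=\int_{B(x)}u(y)\,dy .$$
There is $\kappa=\kappa(d)\ge2$ such that $Ku$ is $\kappa$-Lipschitz whenever $|u|\le1$.

We let $\alpha$ vary in $[1/2,\bar\alpha]$, where $\bar\alpha<1$ is fixed. Positive constants $c,C$ depend only on $d,b,\bar\alpha$ unless stated otherwise. All probability spaces are completed, so suprema and projections of Borel families are measurable.

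### 2.1 Outline of the Proof

**Continuous time.** A *candidate* is a point $(x,t,v,s)$ consisting of a position, a time $t>0$, a vote $v=\pm1$ and a signal $s=\pm1$. It is called positive or negative according to $v$. Let $\omega$ be the Poisson process in which candidates of each sign arrive with intensity $dx\,dt$ and carry independent signals of accuracy $\alpha$.

Let $h_t(x)$ be the sum of the votes cast in $B(x)$ up to and including time $t$. A candidate is *accepted*, and casts its vote, if the decision rule applied to $h_{t-}(x)$ and $s$ yields $v$. For each $(x,t,s)$, exactly one vote would be accepted, and the past determines which. So the accepted candidates are agents who arrive with intensity $dx\,dt$ and have independent signals. The first $n$ of them realize the model of Sect. 1.1.

The expected vote of a new agent at $x$ is
$$\sigma_t(x)=\begin{cases}1&\text{if }h_t(x)\ge b,\\ 2\alpha-1&\text{if }|h_t(x)|<b,\\ -1&\text{if }h_t(x)\le-b.\end{cases}$$
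For comparisons we also allow *forced votes*, which are always cast. Induction over time shows that the process is *monotone*: adding positive points, deleting negative points, or changing signals to $+1$ can only increase $h$ and $\sigma$.

For a horizon $T\ge2$, put
$$m_t=\frac1t\int_1^t\sigma_u\,du,\qquad F=Km_T(0),\qquad f(\alpha)=\mathbb EF=\mathbb E\,m_T(0).$$
The function $f$ is smooth and nondecreasing. If $T=np\to\infty$, the number of agents up to time $T$ is Poisson with mean $n$. Translation invariance then gives
$$\mathbb E[\operatorname{cor}(n)]/n=(1+f(\alpha))/2+o(1).\tag{1}$$
We have to show that $f(\alpha)\to1$.

The first two lemmas say that the initial bias is never lost and that local agreement essentially increases.

**Lemma 1.** *For all $t$ we have $\mathbb E\,\sigma_t(0)\ge2\alpha-1$.*

**Lemma 2.** *Let $q(t)=\mathbb E[m_t(0)Km_t(0)]$ and $D(t)=\mathbb E|Km_t(0)|-q(t)\ge0$. For $1\le t\le t'$,*
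$$q(t')-q(t)\ge2\int_t^{t'}D(u)\,\frac{du}u-Ct^{-1/2}.$$

**Influences.** With $s$ an independent signal, let
$$\iota(x,t)=\sum_{v=\pm1}\mathbb E\,\big|F(\omega+(x,t,v,s))-F(\omega)\big| .$$
Let $\oplus_x$ and $\ominus_x$ be forced votes of the two signs at position $x$ and time $0$. By monotonicity,
$$\iota(x,t)\le\varphi(x):=\mathbb E[F(\omega+\oplus_x)-F(\omega+\ominus_x)].\tag{2}$$
Put $\Phi=\int_{\mathbb T}\varphi$.

Partition $\mathbb T$ into congruent cubes, called *cells*, of diameter between $1/(8d)$ and $1/(4d)$. The letter $z$ ranges over their centers. For integers $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant, let
$$\Lambda_\ell=\Lambda_\ell(z)=B(z,\ell^2)\times[0,2^\ell].$$
Consider all configurations that agree with $\omega$ outside $\Lambda_\ell$ and have at most $N$ points, candidates or forced votes, inside it. Let $\operatorname{osc}_\ell(N)$ be the supremum minus the infimum of $F$ over these configurations. Set
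$$O_\ell(z)=\mathbb E\operatorname{osc}_\ell(4^\ell),\qquad \bar O_\ell(z)=O_\ell(z)+\sum_{j>\ell}e^{-2^j}O_j(z),\qquad a=2d+2.$$
The next lemma bounds the effect of arbitrary local changes of the network by the effect of the signals.

**Lemma 3.** *We have $\sum_z\bar O_\ell(z)\le e^{C\ell^a}\Phi$ and $\Phi\le Cf'(\alpha)$.*

Typical late fluctuations have a much smaller effect. Let $\omega^{z,\ell}$ arise from $\omega$ by independently resampling the candidates in the cell of $z$ during $(2^{\ell-1},2^\ell]$.

**Lemma 4.** *We have $J_\ell:=\sum_z\mathbb E|F(\omega^{z,\ell})-F(\omega)|\le C2^{-\ell/5}\Phi$.*

**Equilibria.** Let $\mathcal M$ be the set of measurable functions $\mathbb R^d\to[-1,1]$, identified up to null sets, with the weak-$*$ topology. It is compact and metrizable, and $u_j\to u$ implies $Ku_j\to Ku$ locally uniformly. Call $m\in\mathcal M$ an *equilibrium* if $m\,Km=|Km|$ almost everywhere. The assumption $d\ge2$ enters only through the following rigidity lemma.

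**Lemma 5.** *Let $d\ge2$. Every translation invariant probability measure on equilibria has a set $\mathcal A$ of full measure with the following property. If $m,m'\in\mathcal A$ satisfy $m\le m'$ and $\int(m'-m)<\infty$, then $m=m'$.*

Lemmas 3, 4 and 5 yield concentration.

**Lemma 6.** *Let $d\ge2$. Along any sequence of parameters $(L,T,\alpha)$ with $L,T\to\infty$, $f'(\alpha)=O(1)$ and $D(T)\to0$, we have $\operatorname{Var}F\to0$.*

*Proof (of Theorem 1(i)).* We first prove a claim. Let $1/2<\alpha_0<\alpha_1\le\bar\alpha$ be fixed, and let $L,T\to\infty$. If $\int_{\alpha_0}^{\alpha_1}D(T)\,d\alpha\to0$, then $f(\alpha_1)\to1$.

Indeed, $f'\le4/(\alpha_1-\alpha_0)$ on at least half of $[\alpha_0,\alpha_1]$. We can therefore choose accuracies in this interval for which Lemma 6 applies. For them, $\mathbb E|F-f|\to0$, and so
$$D(T)=\mathbb E\big[|F|-m_T(0)F\big]=f-f^2+o(1).$$
Lemma 1 keeps $f$ bounded away from $0$. Hence $f\to1$, and the claim follows by monotonicity.

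Now let $T=np$, take $\bar\alpha$ to be the accuracy in the theorem, and fix $1/2<\alpha_0<\alpha_1<\bar\alpha$. Lemma 2 gives $\int_1^\infty D(u)\,du/u\le C$. So some $T'\in[\sqrt T,T]$ satisfies
$$\int_{\alpha_0}^{\alpha_1}D(T')\,d\alpha\le C/\log T.$$
By the claim with horizon $T'$, we have $\mathbb E\,m_{T'}(0)\to1$ uniformly on $[\alpha_1,\bar\alpha]$. Thus $q(T')\to1$ uniformly on this interval. Lemma 2 now gives $q(T)\to1$, and hence $D(T)\le1-q(T)\to0$, again uniformly. A second application of the claim, with horizon $T$ and interval $[\alpha_1,\bar\alpha]$, yields $f(\bar\alpha)\to1$. The result follows from (1). □

### 2.2 Proofs of Auxiliary Lemmas

We use two formulas for a Poisson process with finite intensity $\lambda$ [17, Chs. 4 and 19]. The Mecke formula states that $\mathbb E\sum_{y\in\omega}g(y,\omega-y)=\int\mathbb E\,g(y,\omega)\,\lambda(dy)$. Russo's formula states that the derivative of $\mathbb EF$, for bounded $F$ and a change of intensity in direction $\nu$, is $\int\mathbb E[F(\omega+y)-F(\omega)]\,\nu(dy)$.

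If $\tilde\omega$ arises by resampling a region $\Lambda$, then
$$\mathbb E|F(\tilde\omega)-F(\omega)|\le2\int_\Lambda\iota.\tag{3}$$
To see this, remove each old point and insert each new point at an independent uniform instant in $[0,1]$. At each instant the configuration has the law of $\omega$. By the Mecke formula, the right side of (3) is the expected sum of the absolute jumps of $F$.

We also use Freedman's inequality in continuous time [24]. If a martingale $M$ starts at $0$ and has jumps of size at most $2$, then
$$\mathbb P[\exists t:\ |M_t|\ge u,\ \langle M\rangle_t\le v]\le2e^{-u^2/(2v+4u)}.\tag{4}$$

Finally, let $V$ be a ball, and let $A'\subseteq A\subseteq V$ satisfy $|A|\ge\eta$ and $|V\setminus A'|\ge\eta$. For $0<\delta\le1$, let $A^\delta$ be the set of points of $V$ at distance less than $\delta$ from $A$. Then
$$|A^\delta\setminus A'|\ge c_V\,\eta\,\delta,\tag{5}$$
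where $c_V>0$ depends only on $d$ and the radius of $V$. This is clear if $|V\setminus A^\delta|\le\eta/2$. Otherwise the relative isoperimetric inequality bounds the perimeter in $V$ of each $A^u$, $0<u<\delta$, from below by $c_V\eta$, and the coarea formula applies.

*Proof (of Lemma 1).* Insert an agent at $(0,t)$ and condition on the positions and times of all agents. Her vote is an odd nondecreasing function of finitely many signals. So the probability $P(\alpha)$ that it is $+1$ satisfies $P(1/2)=1/2$. The Efron–Stein inequality and Russo's formula for independent bits give $P(1-P)\le\alpha(1-\alpha)P'$. Hence $\log\frac P{1-P}$ grows at least as fast as $\log\frac\alpha{1-\alpha}$, and $P(\alpha)\ge\alpha$. □

*Proof (of Lemma 2).* By translation invariance and the symmetry of $K$, for almost every $t$,
$$q'(t)=\frac2t\big(\mathbb E[\sigma_t(0)Km_t(0)]-q(t)\big).$$
The process $h_t(0)-\int_0^tK\sigma_u(0)\,du$ is a martingale of variance $t$. Therefore $\mathbb E|h_t(0)/t-Km_t(0)|\le2t^{-1/2}$. Since $\sigma_th_t\ge|h_t|-2b$, we get $q'(t)\ge2D(t)/t-Ct^{-3/2}$. It remains to integrate. □

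Errors will be summed over all cells, so even very small absolute errors are not acceptable. The next lemma turns them into relative errors.

**Lemma 7.** *Let $N=3^\ell+N'$, where $N'$ is Poisson with mean at most $4|\Lambda_\ell|$ and is independent of $\omega$ outside $\Lambda_\ell$. Let $Y\ge0$ satisfy $\mathbb E[Y^2\mid\omega\text{ outside }\Lambda_\ell]\le\varepsilon^2$. Then*
$$\mathbb E[Y\operatorname{osc}_\ell(N)]\le\varepsilon\,\bar O_\ell(z).$$

*Proof.* For $j\ge\ell$, let $N_j$ be $N$ plus the number of points of $\omega$ in $\Lambda_j\setminus\Lambda_\ell$. A Chernoff bound gives $\mathbb P[N_j>4^j]\le e^{-2^{j+2}}$. If $j$ is the first index with $N_j\le4^j$, then $\operatorname{osc}_\ell(N)\le\operatorname{osc}_j(4^j)$.

The case $j=\ell$ contributes at most $\varepsilon O_\ell(z)$. For $j>\ell$, condition on $\omega$ outside $\Lambda_j$. This determines $\operatorname{osc}_j(4^j)$ and is independent of the event $N_{j-1}>4^{j-1}$. By the Cauchy–Schwarz inequality, the contribution of $j$ is at most $\varepsilon e^{-2^j}O_j(z)$. □

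Call a sequence *negligible* if it does not depend on $L,T,\alpha,z$ and is $o(e^{-M\ell^a})$ for every fixed $M$. We write $\varepsilon_\ell$ for negligible sequences, which may change from line to line.

**Lemma 8.** *We have $O_\ell(z)\le e^{C\ell^a}\int_{\Lambda_{12\ell}(z)}\iota+\varepsilon_\ell\,\bar O_{12\ell}(z)$.*

*Proof.* We surround $\Lambda_\ell$ by a correct cascade that lasts long enough to compensate for any contents of $\Lambda_\ell$.

Let $t_j=(3/2)^j$, and let $j_*\le18\ell$ be the first index with $t_{j_*}\ge2^{10\ell}$. The *windows* are $W_0=[0,1]$ and $W_j=(t_{j-1},t_j]$ for $1\le j\le j_*$. Let $U_j$ be the union of the cells whose centers lie within distance $2\ell^2-2j$ of $z$. A *box* is the product of a cell in $U_0$ and a window. We denote its volume by $\mu$. Construct $\omega^+$ from $\omega$ as follows, adding independent random candidates and deleting uniformly chosen ones.

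1. In each box of $W_0$, delete all negative candidates and add positive ones until there are at least $\mu+b$. Set all their signals to $+1$.
2. In each later box, add positive candidates until there are at least $\mu$. Delete negative ones until there are at most $\mu$.
3. In each box of $W_{j_*}$, add another $4^\ell$ positive candidates.

*The cascade survives.* All candidates of $\omega^+$ in $U_1\times W_0$ are accepted, because they see no negative vote. Suppose that in $U_j$, up to time $t_{j-1}$, all positive candidates and no negative ones were accepted. Let $x\in U_{j+1}$. The cells contained in $B(x)$ have total volume at least $3/4$. Those meeting $B(x)$ lie in $U_j$ and have total volume at most $4/3$. Hence, for $t\in[t_{j-1},t_j]$,
$$h^+_t(x)\ge b+\tfrac34t_{j-1}-\tfrac43\cdot\tfrac12t_{j-1}\ge b.$$
This continues the induction. The set $U_{j_*+1}$ contains all cells meeting $B(z,\ell^2+1)$. On these cells, up to time $t_{j_*}$, all positive candidates and no negative ones are accepted, and $\sigma^+=1$ from time $1$ on.

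*It dominates all contents of $\Lambda_\ell$.* Let $\hat\omega$ agree with $\omega$ outside $\Lambda_\ell$ and have at most $4^\ell$ points inside. We claim that, outside $\Lambda_\ell$, each positive vote cast in $\hat\omega$ is cast in $\omega^+$, and each negative vote cast in $\omega^+$ is cast in $\hat\omega$.

As long as this holds, $h^+\ge\hat h$ outside $B(z,\ell^2+1)$. Inside that ball the previous paragraph applies until time $t_{j_*}$. Afterwards $h^+\ge\hat h$ there too, because the votes from step 3 outweigh all votes in $\Lambda_\ell$. The claim follows by induction over time, and with it $F(\omega^+)\ge F(\hat\omega)$. Exchanging the signs gives a configuration $\omega^-$ such that
$$\operatorname{osc}_\ell(4^\ell)\le F(\omega^+)-F(\omega^-).$$

*The cost of the construction.* Let $\mathcal G$ be the event that $\omega$ has at most $\ell^a$ candidates in $U_0\times W_0$, and at most $\mu+\mu^{2/3}$ candidates of each sign in each box of $W_{j_*}$. The first condition fails with probability at most $(C/\ell^2)^{\ell^a}$. In the last window $\mu\ge c2^{10\ell}$. So $\mathbb P[\mathcal G^c]$ is negligible.

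Restricted to $\mathcal G$, the law of $\omega^\pm$ has density at most $e^{C\ell^a}$ with respect to that of $\omega$. To check this, it suffices to consider the counts in the boxes and the signals in $W_0$.

- Steps 1 and 2 either keep a count or replace it by a fixed value of Poisson probability at least $e^{-C\ell}$. There are $O(\ell^{2d+1})$ boxes.
- Prescribing the signals costs a factor of at most $(1-\bar\alpha)^{-C\ell^a}$.
- Step 3 costs at most $(1+2\mu^{-1/3})^{4^\ell}\le2$ per box.

Let $\bar F$ be the conditional expectation of $F$ given $\omega$ outside $\Lambda_{12\ell}$. All changes take place inside $\Lambda_{12\ell}$. By (3),
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{osc}_\ell(4^\ell)]\le2e^{C\ell^a}\,\mathbb E|F-\bar F|\le4e^{C\ell^a}\int_{\Lambda_{12\ell}}\iota.$$
On $\mathcal G^c$, apply Lemma 7 at level $12\ell$ with $N'=|\omega\cap\Lambda_{12\ell}|$ and $Y=\mathbf 1_{\mathcal G^c}$. □

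*Proof (of Lemma 3).* Put $X_\ell=\sum_zO_\ell(z)$. Lemma 8 and (2) give, for a constant $C_1$,
$$X_\ell\le e^{C_1\ell^a}\Phi+\varepsilon_\ell\Big(X_{12\ell}+\sum_{j>12\ell}e^{-2^j}X_j\Big).$$
The number $X^*=\sup_{\ell\ge\ell_0}e^{-C_1\ell^a}X_\ell$ is finite, since there are finitely many cells. If $\ell_0$ is large enough, the inequality implies $X^*\le\Phi+X^*/2$. This proves the first assertion.

Let $0<\eta<1$, and let $\mathcal E_x$ be the event that $B(x)\times[0,\eta]$ contains no candidate. On $\mathcal E_x$, an agent inserted at $x$ before time $\eta$ follows her signal. Her vote has the same effect on $F$ as a forced vote at time $0$. All terms in Russo's formula for $f'$ are nonnegative, and so is the contribution of the explicit dependence of $\sigma$ on $\alpha$. Therefore
$$f'(\alpha)\ge\eta\int_{\mathbb T}\mathbb E\big[\mathbf 1_{\mathcal E_x}\big(F(\omega+\oplus_x)-F(\omega+\ominus_x)\big)\big]\,dx.$$
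Since $\mathbb P[\mathcal E_x^c]\le2\eta$, Lemma 7 bounds the corresponding expectation on $\mathcal E_x^c$ by $\sqrt{2\eta}\,\bar O_{\ell_0}(z)$, where $x$ lies in the cell of $z$. Hence $\Phi\le f'(\alpha)/\eta+C\sqrt\eta\,\Phi$. Choose $\eta$ small. □

For Lemma 4, we show that a fluctuation at time $2^\ell$ is dominated by a very small early advantage together with a late correction. Fix $z$ and $\ell$, and put
$$\tau=2^\ell,\qquad\tau_1=2^{\lfloor\ell/3\rfloor},\qquad\tau_2=\tau^2,\qquad k=\ell^{a+1}.$$
Define
$$\beta_t(x)=\begin{cases}2k^3/\tau_1&\text{on }B(z,\ell^2)\times(\tau_1/2,\tau_1],\\ 2k\sqrt\tau/\tau_2&\text{on }B(z,3)\times(\tau_2/2,\tau_2],\\ 0&\text{elsewhere.}\end{cases}$$
Let $\omega'$ arise from $\omega$ by adding positive candidates with intensity $\beta$ and deleting each negative candidate with probability $\beta$. Write $\tilde\omega=\omega^{z,\ell}$.

**Lemma 9.** *Conditionally on $\omega$ outside $\Lambda_{2\ell}(z)$, the probability that $F(\tilde\omega)>F(\omega')$ is at most $\varepsilon_\ell$.*

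*Proof.* In this proof $h,\sigma$ belong to $\tilde\omega$, and $h',\sigma'$ belong to $\omega'$. Asymptotic notation refers to $\ell\to\infty$. We establish two estimates that fail with negligible conditional probability, and then argue deterministically.

*Fluctuations.* The drift of $h$ is $K\sigma$, and that of $h'$ is $K(\sigma'+\beta)$. For $x,y\in B(z,\ell^2)$ and $t\le\tau_2$, put
$$\Delta_t(x,y)=\int_0^t\big[K(\sigma'_u+\beta_u)(x)-K\sigma_u(y)\big]\,du,$$
$$V_t(x,y)=\int_0^tK\big(|\sigma'_u-\sigma_u|+\beta_u\big)(x)\,du+|x-y|\,t+\tau\mathbf 1_{\{t>\tau/2\}}.$$
Then $h'_t(x)-h_t(y)-\Delta_t(x,y)$ is a martingale with predictable variation at most $CV_t(x,y)$. Indeed, a common candidate in $B(x)\cap B(y)$ causes a jump only if exactly one process accepts it. The other jumps come from the symmetric difference of the balls, from $\beta$, and from the resampled region.

Apply (4) for dyadic values of $v$ and for $x,y$ in a grid of mesh $\tau^{-3}$. Except with probability $\tau^Ce^{-k}$, we obtain
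$$|h'_t(x)-h_t(y)-\Delta_t(x,y)|\le C\sqrt{kV_t(x,y)}+Ck.\tag{6}$$
This extends to all $x,y\in B(z,\ell^2)$. Moving to the nearest grid points changes $\Delta$ and $V$ by $O(1)$. It changes $h$ and $h'$ by at most the number of candidates in a shell of width $O(\tau^{-3})$. Except with negligible probability, all these shells contain at most $k$ candidates up to time $\tau_2$.

*A small lead requires a divided neighborhood.* Fix a small constant $r_0$, and then a constant $\eta$ much smaller than $r_0^d$. Call $y$ *mixed* at time $u$ if neither $\{\sigma_u=1\}$ nor $\{\sigma_u=-1\}$ occupies volume at least $1-\eta$ in $B(y)$. Except with negligible probability, the following holds for all $y\in B(z,\ell^2)$ and $t\in[\tau_1,\tau_2]$.

> (M) If $|h_t(y)|\le t/4$, then $y$ is mixed for a total time of at least $t/5$ before $t$.

To prove this, consider the ball of radius $r_0$ around the grid point nearest to $y$. Average over its points $w$ the pathwise inequality
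$$|h_t(w)|\ge\int_0^t\operatorname{sgn}(h_{u-}(w))\,dh_u(w).$$
The averaged right side has drift equal to the average of $\operatorname{sgn}(h_u(w))K\sigma_u(w)$. This is always at least $-1$. By the choice of $r_0$ and $\eta$, it is at least $3/4$ when $y$ is not mixed. By (4), the martingale part is $O(\sqrt{kt}+k)=o(t)$, simultaneously for all grid points.

Counting candidates in a shell of width $4r_0$, again by (4), gives $|h_t(w)-h_t(y)|\le t/8$. If $\theta$ is the total mixed time, it follows that
$$\tfrac38t\ge\tfrac34(t-\theta)-\theta-o(t).$$
Hence $\theta\ge t/5$.

*Comparison with translates.* Let
$$\delta_t=k^2\tau_1^{-3/4}t^{-1/4},\qquad R_t=\ell^2-2-M\log t,$$
where $M\ge10$ is a constant chosen below. On $[\tau_1,\tau_2]$ we have $\delta_t=o(1)$ and $R_t\ge2$. Assuming (6) and (M), we prove the following for all $t\le\tau_2$.

- (A) $\sigma'_t\ge\sigma_t$ on $\mathbb T$.
- (B) If $t\ge\tau_1$, $|y-z|\le R_t$, $\sigma_t(y)>-1$ and $|x-y|\le\delta_t$, then $\sigma'_t(x)=1$.

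The fields are right-continuous step functions of time, and $\delta_t$ and $R_t$ decrease. So any failure has a first time, and we may assume that both statements hold before $t$.

Take $x,y$ as in (B), and put $Y_u=K\sigma'_u(x)-K\sigma_u(y)$. By (A), $Y_u\ge-\kappa\delta_t$ for all $u<t$.

Now let $\tau_1\le u\le te^{-1/M}$, so that $R_u\ge R_t+1$. By (B) at time $u$, we have $\sigma'_u(w+x-y)=1$ whenever $w$ is within distance $\delta_u-\delta_t$ of $A=\{\sigma_u>-1\}\cap B(y)$. Thus
$$Y_u=\int_{B(y)}\big[\sigma'_u(w+x-y)-\sigma_u(w)\big]\,dw$$
has a nonnegative integrand. If $y$ is mixed at time $u$, then (5) with $A'=\{\sigma_u=1\}\cap B(y)$ gives $Y_u\ge c(\delta_u-\delta_t)$. For $u\le0.9t$ this is at least $c\delta_t$.

Suppose that $|h_t(y)|\le t/4$. The early part of $\beta$ contributes $k^3$ to $\Delta=\Delta_t(x,y)$. By (M), and since $\delta_t\tau_1\le k^2$,
$$\Delta\ge k^3-\kappa\delta_t(\tau_1+t/M)+c\delta_t(t/10-\tau_1)\ge k^3/2+c't\delta_t$$
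for a sufficiently large constant $M$. By (A),
$$V_t(x,y)\le\Delta+Ct\delta_t+\tau\mathbf 1_{\{t>\tau/2\}}\le C\Delta+\tau\mathbf 1_{\{t>\tau/2\}}.$$
For $t>\tau/2$ we have $t\delta_t\ge ck^2\sqrt\tau$. Hence the right side of (6) is at most $\Delta/2$, and $h'_t(x)\ge h_t(y)+k^3/4\ge b$.

In the remaining case $h_t(y)>t/4$, because $\sigma_t(y)>-1$. Here $\Delta\ge-\kappa t\delta_t$ and $V_t\le Ct$, so (6) gives $h'_t(x)\ge t/4-o(t)\ge b$. This proves (B).

If $t\le\tau/2$ or $|x-z|\ge2$, no resampled candidate contributes to the lead at $x$. Then (A) at earlier times gives $h'_t(x)\ge h_t(x)$. For the other pairs $(x,t)$, statement (A) follows from (B) with $y=x$. This completes the induction.

Finally, let $x\in B(z,2)$. The late part of $\beta$ gives $\Delta_{\tau_2}(x,x)\ge k\sqrt\tau$, and $V_{\tau_2}(x,x)=\Delta_{\tau_2}(x,x)+\tau$. By (6), $h'_{\tau_2}(x)\ge h_{\tau_2}(x)$. So this inequality holds on all of $\mathbb T$. After time $\tau_2$ the configurations coincide, and monotonicity extends (A) to all times. Hence $F(\omega')\ge F(\tilde\omega)$. □

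*Proof (of Lemma 4).* For $\ell\ge0$, let
$$\rho_\ell=2^{-\ell}\int_{\mathbb T\times(2^{\ell-1},2^\ell]}\iota\ \le\ \Phi.$$
We bound $J$ in terms of $\rho$, and $\rho$ in terms of $J$.

The difference $F(\tilde\omega)-F(\omega)$ has mean zero, and $F(\omega')\ge F(\omega)$. Lemmas 7 and 9 therefore give
$$\mathbb E|F(\tilde\omega)-F(\omega)|\le2\,\mathbb E[F(\omega')-F(\omega)]+\varepsilon_\ell\bar O_{2\ell}(z).$$
For $0\le\theta\le1$, the process with intensities $1\pm\theta\beta$ has density $Z_\theta=\prod_{(x,t,v,s)\in\omega}(1+\theta v\beta_t(x))$. By Russo's formula,
$$\mathbb E[F(\omega')-F(\omega)]=\int_0^1\!\!\iint\beta_t(x)\sum_v\mathbb E\big[Z_\theta\,|F(\omega+(x,t,v,s))-F(\omega)|\big]\,dx\,dt\,d\theta.$$
Since $k\beta\le1$ and $k^2\int\beta^2=o(1)$, we have $\mathbb EZ_\theta^k\le\exp(Ck^2\int\beta^2)\le2$. Thus $\mathbb E[Z_\theta^2\mathbf 1_{\{Z_\theta>2\}}]\le2^{3-k}$, which is negligible. By Lemma 7, the last display is at most $2\int\beta\iota+\varepsilon_\ell\bar O_{2\ell}(z)$. Summing over $z$ and using Lemma 3, we obtain
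$$J_\ell\le\ell^C\big(\rho_{\lfloor\ell/3\rfloor}+2^{\ell/2}\rho_{2\ell}\big)+\varepsilon_\ell\Phi.\tag{7}$$

Conversely, let $Q$ be the resampled region. Let $S$ be the number of positive minus the number of negative candidates of $\omega$ in $Q$. The Mecke formula and monotonicity give
$$\int_Q\iota=\mathbb E[F(\omega)S]=\mathbb E[(F(\omega)-F(\tilde\omega))S].$$
The quantity $\mathbb E[S^2\mathbf 1_{\{|S|>k\sqrt\tau\}}]$ is negligible. So Lemmas 7 and 3 yield
$$\rho_\ell\le k2^{-\ell/2}J_\ell+\varepsilon_\ell\Phi.\tag{8}$$

Let $\rho^*=\sup_\ell2^{2\ell/3}\rho_\ell$. This is finite because $\iota$ vanishes after time $T$. By (7) and (8),
$$2^{2\ell/3}\rho_\ell\le\ell^C\big(2^{-\ell/18}+2^{-2\ell/3}\big)\rho^*+\varepsilon_\ell\Phi.$$
For $\ell$ above a constant, the coefficient of $\rho^*$ is at most $1/2$. For smaller $\ell$ we use $\rho_\ell\le\Phi$. Hence $\rho^*\le C\Phi$, and (7) gives $J_\ell\le\ell^C2^{-2\ell/9}\Phi\le C2^{-\ell/5}\Phi$. □

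The last tool is a real-valued form of the influence inequality for product spaces. We include its derivation by the method of [10].

**Lemma 10.** *Let $G$ be a $[-1,1]$-valued function of finitely many independent variables $\xi_z$ with values in standard Borel spaces. Let $I_z$ be the expected oscillation of $G$ when only $\xi_z$ is varied. Then*
$$\operatorname{Var}G\le C\,\frac{\sum_zI_z}{\log(4/\max_zI_z)}.$$

*Proof.* We may take the variables uniform on $[0,1]$. Conditioning on finitely many binary digits does not increase any $I_z$ and approximates the variance. So we may assume that each variable is uniform on $\{0,\dots,2^j-1\}$.

Sort the values of $G$ along each coordinate in turn. This preserves the variance and makes $G$ nondecreasing in all coordinates. It increases no $I_z$, because sorting the rows of a matrix minimizes, for every $u$, both the number of columns with an entry above $u$ and the number with an entry below $u$.

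Let $\nabla_{z,i}G$ be the change caused by flipping the $i$-th most significant digit of $\xi_z$. Monotonicity gives $w_{z,i}:=\|\nabla_{z,i}G\|_1\le2^{1-i}I_z$. Talagrand's inequality [23] states that
$$\operatorname{Var}G\le C\sum_{z,i}\frac{\|\nabla_{z,i}G\|_2^2}{1+\log(\|\nabla_{z,i}G\|_2/\|\nabla_{z,i}G\|_1)}.$$
Since $\|\nabla_{z,i}G\|_2^2\le2w_{z,i}$, each term is at most $Cw_{z,i}/\log(4/w_{z,i})$. □

*Proof (of Lemma 6).* By Lemma 3, $\Phi=O(1)$. We first show that, for every fixed $\ell$,
$$\max_z\int_{\Lambda_\ell(z)}\iota\to0.\tag{9}$$
Suppose that this fails along a subsequence, and choose maximizing cells $z$. Add to $\omega$ one candidate drawn from the normalized intensity on $\Lambda_\ell(z)$. Let $m$ and $m^*$ be the fields $m_T$ before and after this addition. By monotonicity, $m\le m^*$ or $m^*\le m$. By assumption, $\mathbb E|Km^*(0)-Km(0)|$ is bounded away from zero. Translation invariance and (2) give
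$$\mathbb E\int_{\mathbb T}|m^*-m|=\mathbb E\int_{\mathbb T}|Km^*-Km|\le\Phi.$$
The new configuration has density $|\omega\cap\Lambda_\ell|/(2|\Lambda_\ell|)$ with respect to the law of $\omega$. This density has second moment at most $2$.

Extend both fields periodically to $\mathbb R^d$ and pass to a limit in law in $\mathcal M^2$. The limiting pair, again denoted $(m,m^*)$, has the following properties.

- The law of $m$ is translation invariant.
- The field $m$ is almost surely an equilibrium. Indeed, $\int_{B(0,R)}(|Km|-mKm)$ is continuous on $\mathcal M$, and its expectation before the limit is $R^dD(T)\to0$.
- The law of $m^*$ is absolutely continuous with respect to that of $m$. Indeed, the bound $\mathbb E\psi(m^*)\le(2\mathbb E\psi(m)^2)^{1/2}$ passes to the limit for continuous $\psi$.
- The pair is ordered, and $\int_{\mathbb R^d}|m^*-m|<\infty$ almost surely, by lower semicontinuity and because $L\to\infty$.

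Lemma 5 gives $m=m^*$ almost surely. This contradicts $\mathbb E|Km^*(0)-Km(0)|>0$ and proves (9).

By (9) and Lemma 8, $\limsup\max_zO_j(z)\le3\varepsilon_j$ for every fixed $j$. For $j>\ell$ we have $\operatorname{osc}_\ell(4^\ell)\le\operatorname{osc}_j(4^j)$ unless $\omega$ has more than $4^j-4^\ell$ points in $\Lambda_j$. Letting $j\to\infty$, we get $\max_zO_\ell(z)\to0$ for every fixed $\ell$. Hence also
$$\max_z\bar O_\ell(z)\to0.\tag{10}$$

Fix $\ell$. Generate the configuration in the cell of $z$ up to time $2^\ell$ from two independent samples. The sample $\zeta_z$ has the original law, and $\xi_z$ is conditioned to have at most $3^\ell$ points. Use $\zeta_z$ if it has more than $3^\ell$ points, and $\xi_z$ otherwise. Let $G=\mathbb E[F\mid(\xi_z)_z]$.

Apply the Efron–Stein inequality, given $(\xi_z)_z$, to the variables $\zeta_z$ and to the configurations in the cells during later dyadic intervals. Resampling $\zeta_z$ changes the configuration only with negligible probability. As $|F|\le1$, Lemmas 3, 4 and 7 give
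$$\mathbb E(F-G)^2\le\sum_{j>\ell}J_j+\varepsilon_\ell\sum_z\bar O_\ell(z)\le C2^{-\ell/5}\Phi.$$
Lemma 7 with $Y=1$ shows that the influences of $G$ satisfy $I_z\le\bar O_\ell(z)$. Their sum is bounded by Lemma 3, and their maximum tends to zero by (10). So $\operatorname{Var}G\to0$ by Lemma 10. Thus $\limsup\operatorname{Var}F=O(2^{-\ell/5})$, and $\ell$ was arbitrary. □

## 3 Concluding Remarks

On Erdős–Rényi graphs, limited observation prevents false cascades from forming. Theorem 1 shows that a population can also recover from them, although no individual ever revises a decision.

Our use of compactness gives no bound on the speed of this recovery. The natural time scale of the process is $\log(np)$, so convergence may be slow when signals are weak. We leave open the order of the expected number of errors, and whether Bayesian agents learn on the same networks.

## A Proof of Lemma 5

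Let $m$ be an equilibrium and put $H=Km$. The *interface* $S=S(m)$ consists of the points that have no neighborhood on which $m$ is almost everywhere $+1$ or almost everywhere $-1$. It is closed, and $H=0$ on $S$.

Two points of $S$ belong to the same *component* if a finite chain in $S$ with steps shorter than $1$ joins them. Components are closed, and distinct components have distance at least $1$. We will show that a component that can be displaced by a finite volume is a hyperplane.

**Step 1: Components are unbounded.** Suppose that a component $\Sigma$ is bounded. Place the origin far from it, and let $x\in\Sigma$ maximize $|x|$. The set $\{w\in B(x):|w|>|x|\}$ is connected and misses $S$. So $m$ is constantly $+1$ or constantly $-1$ on it. As $d\ge2$, its volume exceeds $1/2$. This contradicts $H(x)=0$.

**Step 2: Displacements spread along a component.** Let $m'\ge m$ be an equilibrium and $g=m'-m$. Suppose that $Kg\ge\gamma>0$ on a ball $V$ centered on $S$. Then $Km'>0$, and hence $m'=1$ almost everywhere, on the part of $V$ at distance less than $\gamma/\kappa$ from $A=\{H\ge0\}\cap V$.

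The set $A$ has positive volume. So does $\{m\le1-\varepsilon\}\cap V$ for some $\varepsilon>0$. Applying (5) with $A'=A\cap\{m>1-\varepsilon\}$ gives $\int_Vg\ge c(m,V)\gamma$.

If all distances between $V$ and another ball $V'$ are less than $1$, we may take $\gamma=\int_{V'}g$. Using chains of small balls, we conclude that
$$\int_Vg\ge c(m,V,V')\int_{V'}g\tag{11}$$
for any two balls of radius at most $1/4$ centered on the same component. The constant is positive and does not depend on $m'$.

Say that $m'$ *touches* a component $\Sigma$ if $Kg>0$ at some point of $\Sigma$. By the above, $Kg>0$ then holds on all of $\Sigma$.

**Step 3: Finite displacements yield arbitrarily small ones.** Call $\Sigma$ *soft* if it is touched by equilibria $m_j\ge m$ with $m_j-m\to0$ in $L^1_{\mathrm{loc}}$. We claim that, almost surely, every component touched by an equilibrium $m'\ge m$ with $\int(m'-m)<\infty$ is soft.

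Tile $\mathbb R^d$ by a lattice of cubes of diameter less than $1$. Each cube meets at most one component. Call a cube with center $z$ that meets $S$ *$j$-rigid* if every equilibrium $m'\ge m$ touching its component satisfies
$$\int_{B(z,j)}(m'-m)\ge1/j.$$
Almost surely, no component has a finite nonzero number of $j$-rigid cubes. To see this, let every cube of such a component divide one unit of mass evenly among the $j$-rigid ones. By Step 1, these receive infinite mass. But by translation invariance a cube sends and receives the same expected mass, which is at most $1$. This is the mass-transport principle [15, 16].

If an integrable displacement touches $\Sigma$, then only finitely many cubes of $\Sigma$ are $j$-rigid. Hence none is, for any $j$. Applying this to one fixed cube proves the claim.

**Step 4: A stability inequality.** Let $\Sigma$ be soft, put $g_j=m_j-m$, and let $U$ be the open $1/4$-neighborhood of $\Sigma$. Let $\delta_j$ be the integral of $g_j$ over a fixed ball of radius $1/4$ centered on $\Sigma$. Then $\delta_j>0$ and $\delta_j\to0$. By (11), a subsequence of the measures $\delta_j^{-1}g_j\,dx$ converges vaguely on $U$ to a Radon measure $\lambda$. This measure gives positive mass to every ball centered on $\Sigma$.

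For $x\in\Sigma$, put $\Gamma(x)=\lambda(B(x)\cap U)>0$. Let $\operatorname{Lip}(x)\le\kappa$ be the limit, as $\varepsilon\to0$, of the Lipschitz constant of $H$ on $B(x,\varepsilon)$.

Fix $0<\Gamma'<\Gamma(x)$ and $\kappa'>\operatorname{Lip}(x)$. On a sufficiently small ball $V$ around $x$, we have $Kg_j>\Gamma'\delta_j$ for all large $j$. Let $|y|=\Gamma'\delta_j/\kappa'$ and $w\in V$. If $H(w+y)\ge0$, then $H(w)\ge-\Gamma'\delta_j$, and so $Km_j(w)>0$. It follows that
$$g_j(w)\ge m(w+y)-m(w)\quad\text{for almost every }w\in V.$$
Divide by $\delta_j$ and pass to the limit. For every unit vector $\nu$, we obtain $\lambda\ge(\Gamma'/\kappa')\,\partial_\nu m$ on $V$ in the sense of distributions.

Consequently $\nabla m$ is a vector measure on $U$. Its total variation $\mu$ is supported on $\Sigma$, and $\lambda\ge(\Gamma'/\kappa')\mu$ on $V$. Let $\psi$ be the density of the absolutely continuous part of $\lambda$ with respect to $\mu$. By differentiation of measures, for $\mu$-almost every $x$ we have $0<\psi(x)<\infty$ and
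$$\operatorname{Lip}(x)\,\psi(x)\ge\Gamma(x)\ge\int_{B(x)}\psi\,d\mu.$$
Divide by $\psi(x)$, integrate over a bounded Borel set $W$, and use $\psi(y)/\psi(x)+\psi(x)/\psi(y)\ge2$. This gives
$$\int_W\operatorname{Lip}(x)\,\mu(dx)\ge\int_W\mu(B(x)\cap W)\,\mu(dx).\tag{12}$$

Write $\nabla m(B(x))$ for the value of the vector measure on $B(x)$. We next show that
$$\operatorname{Lip}(x)\le|\nabla m(B(x))|\le\mu(B(x))\quad\text{for $\mu$-almost every }x.\tag{13}$$
The only issue is the contribution of the sphere $\partial B(x)$.

Let $E_x=\partial B(x)\cap(S\setminus\Sigma)$, a compact set. A point on an open segment from $x$ to $E_x$ has $x$ as its unique nearest point in $\Sigma$. The cones formed by these segments are therefore disjoint for distinct $x$. So only countably many of the sets $E_x$ have positive surface area.

The gradient of a function of bounded variation gives no mass to sets of zero $(d-1)$-dimensional Hausdorff measure [3]. Distinct unit spheres meet in such a set, so only countably many have positive $\mu$-measure. As $d\ge2$, countable sets are $\mu$-null. We may thus assume that $E_x$ has zero area and that $\mu(\partial B(x))=0$.

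The restriction of $\nabla m$ to $\Sigma$ is locally a gradient. Hence it is the gradient of a locally bounded function $m_\Sigma$ on $\mathbb R^d$. The gradient of $Km_\Sigma$ at almost every $w$ is $\nabla m_\Sigma(B(w))$, which tends to $\nabla m(B(x))$ as $w\to x$.

The remainder $m-m_\Sigma$ is locally constant outside $S\setminus\Sigma$. After subtracting a constant, it vanishes on a neighborhood of $\overline{B(x)}\setminus E_x$. The gradient of $K(m-m_\Sigma)$ at almost every $w$ is a surface integral over $\partial B(w)$. It tends to zero as $w\to x$, since $E_x$ has zero area. This proves (13).

**Step 5: Soft components are hyperplanes.** Let $\mu^*$ be the sum of the measures $\mu$ over all soft components. Its law is translation invariant. Since distinct components have distance at least $1$, both (12) and (13) hold for $\mu^*$.

By (12), $\mu^*(W)\le\kappa$ whenever $W$ has diameter less than $1$. Applying (12) to $W=[-R,R]^d$ therefore gives
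$$\int_W\big(\mu^*(B(x))-\operatorname{Lip}(x)\big)\,\mu^*(dx)\le CR^{d-1}.$$
The integrand is nonnegative by (13), and the expectation of the left side is proportional to $R^d$. Hence, almost surely, equality holds throughout (13) for $\mu^*$-almost every $x$. For such $x$ there is a unit vector $\nu$ with $\nabla m=\nu\mu$ on $B(x)$. In other words, $m$ is a nondecreasing function of $w\cdot\nu$ on $B(x)$.

Each soft component $\Sigma$ equals the support of its measure $\mu$. Otherwise $m$ would equal a constant in $(-1,1)$ on a ball centered on $\Sigma$. That ball would lie in $\Sigma$, so on it $Km_j=Kg_j>0$ and $m_j=1$. This contradicts $g_j\to0$.

By taking limits, the description of $m$ on $B(x)$ extends to every $x\in\Sigma$. Since $m$ is not constant near any point of $\Sigma$, the direction $\nu$ agrees at points of $\Sigma$ at distance less than $1$. So it is constant on $\Sigma$, and $\Sigma$ is a union of hyperplanes orthogonal to $\nu$.

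If $x$ and $x+t\nu$ both belonged to $\Sigma$ for some $0<t<1$, monotonicity of $m$ would give $H(x+t\nu)>H(x)$. But both values are zero. Thus $\Sigma$ is a single hyperplane. On the two adjacent slabs of width $1$, the field $m$ equals $-1$ and $+1$, respectively.

**Step 6: Conclusion.** Let $\mathcal A$ be the set of equilibria $m$ such that the conclusions of Steps 3 and 5 hold for both $m$ and $-m$. It has full measure. Suppose that $m\le m'$ belong to $\mathcal A$, and that $g=m'-m$ is integrable and nonzero.

There is a point $x$ near which $g$ is not almost everywhere constant. Then $Kg(x)>0$ and $x\in S(m)\cup S(m')$. Replacing $(m,m')$ by $(-m',-m)$ if necessary, assume that $x\in S(m)$. Its component is touched by $m'$, so it is a hyperplane $P$. Moreover $Km'=Kg>0$ on $P$.

Let $Z$ be the open slab of width $1$ adjacent to $P$ on which $m=-1$. We have $m'=1$ near $P$. Since $Z$ has infinite volume, $m'$ is not $1$ on all of $Z$. So $Z$ contains a boundary point $y$ of the open set on which $m'$ is locally $1$. This point satisfies $y\in S(m')$ and $Kg(y)>0$.

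Applying Steps 3 and 5 to $-m'\le-m$, we see that the component of $y$ in $S(m')$ is a hyperplane $P'$. As $Km'=0$ on $P'$, it misses $P$. Hence it is parallel to $P$ and lies in $Z$. On a slab of width $1$ on one side of $P'$ we have $m'=1$. Therefore $g=2$ on a slab of positive width, which contradicts integrability. □

## B Proof of Theorem 1(ii)

If $np$ is bounded, a given agent is isolated and has a false signal with probability $(1-p)^{n-1}(1-\alpha)$. This is bounded away from zero for large $n$.

If $p$ is bounded away from zero, partition the torus into a bounded number $N$ of cubes of diameter less than $r$. With probability bounded away from zero, each cube receives exactly $b$ of the first $bN$ agents, and all these agents have false signals. They all choose $-1$. By induction, every later agent sees a sum of at most $-b$ and also chooses $-1$.

Finally, let $d=1$. By the previous cases and a subsequence argument, we may assume that $n^{-1}\ll p\ll1$. We use the continuous-time process of Sect. 2.1 and consider only its agents. Let
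$$w_t=2+(1+t)^{-1/4},$$
and call an agent at $(y,u)$ *inner* if $|y|\le w_u$. For $|x|\le3$, let $Y_t(x)$ be the number of inner agents minus the number of other agents in $B(x)$ before time $t$. If $|x|\le w_t$ and $t$ is large, then
$$\mathbb EY_t(x)=\int_0^t\min\{1,w_u-|x|\}\,du\ge\int_0^t(w_u-w_t)\,du\ge\tfrac14t^{3/4}.$$

Apply Chernoff bounds at integer times $t$ on a spatial grid of mesh $1/t$, and also to the counts between consecutive grid points and times. The failure probabilities are summable. So for a large constant $t_0$, the following hold together with probability at least $1/2$:

- $|Y_t(x)-\mathbb EY_t(x)|\le t^{2/3}$ for all $t\ge t_0$ and $|x|\le3$;
- at most $10t_0$ agents arrive in $(-4,4)$ before time $t_0$.

For $t_0$ large, the first statement implies $Y_t(x)\ge b$ whenever $t\ge t_0$ and $|x|\le w_t$.

This event concerns only the positions and times of agents in $(-4,4)$. Conditionally on it, with probability bounded away from zero, no agent arrives in $\{4\le|y|\le5\}$ before $t_0$, and all agents in $(-4,4)$ before $t_0$ have false signals. All those agents then choose $-1$.

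If all inner agents before time $t$ have chosen $-1$, then $h_{t-}(x)\le-Y_t(x)$. By induction, every inner agent chooses $-1$, and $\sigma_t(0)=-1$ for all $t\ge t_0$. Hence $\mathbb E\sigma_t(0)\le1-c$ for all $t\ge t_0$, uniformly in $L$. The assertion follows from (1). □
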